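# Conformal Selective Risk Control without the Worst-Case Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCoRE procedure of Bai and Jin (2026) controls the average risk among the test instances on which a model is deployed. It needs a known upper bound $B$ on the risk, and it holds back $B$ units of its risk budget even when every observed risk is far smaller. We construct closed-form e-values that are valid under the same exchangeability assumption and are at least as large as SCoRE's on every data set without ties. They hold back only the size of the calibration risks that are pivotal at the selection boundary. With $n$ calibration points, $m$ test points, a regular boundary and finite variance, the loss of power is $O(1/n+1/m)$ uniformly over $B\le cn$, whereas SCoRE loses an additional amount of order $B/n$. When $B$ is $\theta$ times the oracle's total risk budget, we recover the oracle selection with limiting probability at least $1/\max(1,\theta)$, against at most $1/(1+\theta)$ for every tuning and boosting of SCoRE. No valid procedure does better when $m=o(n)$. The construction also gives finite-sample control of unbounded risks under a $p$-th moment bound, $1<p\le2$, with the optimal dependence $n^{1-p}$ on the calibration size.

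## 1 Introduction

A selective predictor uses a model on some inputs and abstains on the others (Geifman and El-Yaniv, 2017). For this to be useful, the errors on the accepted inputs must be controlled. Conformal selection does so for binary errors (Jin and Candès, 2023). Bai and Jin (2026) extended the guarantee to continuous risks. Their main theorem shows that certain conformal e-values are valid for any risk with a known bound $B$, so that the resulting procedure, SCoRE, controls the average risk per deployed instance in finite samples.

For a binary error, the bound is the size of every mistake. For a continuous risk, it is the size of the worst conceivable mistake, which may be much larger than a typical one.

- In *clinical prediction*, the largest possible squared error can exceed the usual squared error by orders of magnitude.
- In *compound screening*, the cost of a false lead may be heavy-tailed and have no natural ceiling.

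SCoRE deploys an instance only if the empirical risk budget could absorb a risk of size $B$. This suggests the question:

> *Can we keep the finite-sample guarantee, and every deployment that SCoRE makes, while paying for the risks that are observed instead of the largest one that is possible?*

### 1.1 Our contributions

We answer this question with *pivotal e-values*.

1. **A uniform improvement** (Theorem 4.1). The new e-values are valid under exchangeability and dominate SCoRE's pointwise, for every value of its tuning parameter. This strengthens Theorem 5.1 of Bai and Jin (2026) at the same computational cost.
2. **Power that does not depend on the bound** (Theorem 4.4). The loss of power relative to the oracle threshold is bounded uniformly over $B\le cn$. That of SCoRE grows linearly in $B/n$.
3. **The exact price of a loose bound** (Theorem 4.5). The oracle selection can be recovered consistently if and only if $B$ is asymptotically at most the oracle's total risk budget. Our procedure recovers it throughout this range. SCoRE fails whenever $B/n$ has a positive limit.
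4. **Unbounded risks** (Theorems 5.1 and 5.2). A moment bound can replace boundedness, and the resulting rate in $n$ is optimal.

The main difficulty is that a correction estimated from calibration data can be too small for the unseen test risk. We choose the correction so that, in any augmented sample, at most one point is selected beyond the boundary. All other points then leave enough of the budget unused to pay for it.

**Paper outline.** Section 2 gives the setting and related work. Section 3 recalls SCoRE and how e-values are turned into selections. Section 4 presents the construction and its optimality, and Section 5 treats unbounded risks. The longer proofs are in Appendix A.

## 2 Problem setup

### 2.1 Defining deployment risk

A fixed model and a fixed score function assign to each instance a score $S_i\in\mathbb R$ and a finite risk $L_i\in[0,B]$. Small scores indicate safer instances. The bound $B\in(0,\infty]$ is known, and $B=\infty$ means that no bound is available. We do not rescale to $B=1$, since the dependence on $B$ is our subject.

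We observe calibration pairs $(S_i,L_i)_{i\le n}$ and test scores $(S_{n+j})_{j\le m}$. All $n+m$ pairs are exchangeable. A *procedure* maps these observations, and possibly independent randomness, to a set $\mathcal R\subseteq[m]$. Its *selective deployment risk* is
$$
\mathrm{SDR}=\mathbb E\left[\frac{\sum_{j\in\mathcal R}L_{n+j}}{1\vee|\mathcal R|}\right],
$$
and we require $\mathrm{SDR}\le\alpha$ for a given $\alpha>0$. If each instance also carries a reward $Q_i\in[0,1]$, we define
$$
\mathrm{Power}(\mathcal R)=\mathbb E\Big[\frac1m\sum_{j\in\mathcal R}Q_{n+j}\Big].
$$
Both definitions are those of Bai and Jin (2026).

### 2.2 Related work

**Selective conformal inference.** The closest work is Bai and Jin (2026). We use their notion of a risk-adjusted e-value, their empirical risk budget and their leave-one-out symmetry argument. Zhu and Simeone (2026) allow the level to be chosen after seeing the data. Yu and Liu (2026) certify selective risk jointly with acceptance and utility. Angelopoulos (2026) and Aldirawi et al. (2026) study non-monotone losses. These methods are formulated for bounded losses.

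**Uniform improvements.** Conformal risk control has the same worst-case correction $B$ (Angelopoulos et al., 2024). Bai and Ramdas (2026) improve it uniformly, for bounded monotone losses, by redistributing the budget left unused on each hypothetical augmented sample. Conditional calibration is a related general device (Fithian and Lei, 2022; Lee and Ren, 2024). Our contribution is an explicit improvement for the selective criterion, which is a non-monotone ratio, together with a proof that it attains the limit for all valid procedures.

**Selection with e-values.** The e-BH procedure is due to Wang and Ramdas (2022), and its randomized versions to Xu and Ramdas (2023). The selection rule in Section 3.2 is not ours: see Bose and Bartroff (2026) and Bai and Ramdas (2026).

**Unbounded losses.** Nontrivial inference on a mean requires some restriction on the tails (Bahadur and Savage, 1956). Bates et al. (2021) obtain high-probability control of a marginal risk from a bound on the coefficient of variation. Our lower bounds use the familiar device of planting a rare large value, as in Devroye et al. (2016).

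## 3 General strategy: selection with risk-adjusted e-values

### 3.1 Warm-up: where SCoRE pays for the bound

Fix $\gamma>0$. For test unit $j$, define the cumulative calibration risk, the *budget* and the *slack* by
$$
A(t)=\sum_{i\le n}L_i\mathbf 1\{S_i\le t\},\qquad
\beta_j(t)=\frac{\gamma(n+1)}m\Big(1+\sum_{k\ne j}\mathbf 1\{S_{n+k}\le t\}\Big),
$$
$$
h_j(s)=\max_{t\ge s}\{\beta_j(t)-A(t)\}.
$$
Let $t_j(\ell)$ be the largest of the $n+m$ scores $t$ satisfying $\ell\mathbf 1\{S_{n+j}\le t\}+A(t)\le\beta_j(t)$, or $-\infty$ if there is none. For $B<\infty$, the SCoRE e-value is
$$
E_j^{\rm SC}=\inf_{\ell\in[0,B]}\frac{(n+1)\mathbf 1\{S_{n+j}\le t_j(\ell)\}}{\ell+A(t_j(\ell))},\tag{3.1}
$$
with $0/0=0$. Theorem 5.1 of Bai and Jin (2026) states that it is a *risk-adjusted e-value*, meaning that $\mathbb E[L_{n+j}E_j^{\rm SC}]\le1$. Taking $\ell=B$ shows that
$$
E_j^{\rm SC}=0\quad\text{unless}\quad h_j(S_{n+j})\ge B.\tag{3.2}
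$$
No multiplicative boosting can recover the units lost in (3.2).

### 3.2 From e-values to selections

A procedure is *certified* by nonnegative statistics $E_1,\dots,E_m$ if
$$
\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal R\}}{1\vee|\mathcal R|}\,\Big|\,\text{data}\right]\le\frac{\alpha E_j}m\quad\text{for all }j.\tag{3.3}
$$
Here the expectation is over the external randomness only. Multiplying by $L_{n+j}$ and summing shows that a procedure certified by risk-adjusted e-values has $\mathrm{SDR}\le\alpha$. The three versions of SCoRE (e-BH, homogeneous boosting and heterogeneous boosting) all satisfy (3.3); this is how Bai and Jin prove their Theorems 3.3 and 5.5.

We use the best certified rule. Draw an independent $\xi\sim\mathrm{Unif}(0,1]$ and set
$$
\mathcal R=\{j:\xi\le\pi_j\},\qquad \pi_j=1\wedge\frac\alpha m\sum_{k=1}^m\min(E_j,E_k).\tag{3.4}
$$

**Proposition 3.1** (Bose and Bartroff, 2026; see also Bai and Ramdas, 2026). *Rule (3.4) is certified. Every certified rule selects $j$ with conditional probability at most $\pi_j$. Moreover, (3.4) contains the output of e-BH applied to $(E_j)$ or to $(E_j/\xi)$.*

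*Proof.* Put $w_j=\alpha E_j/m$ and $N(y)=\#\{k:w_k\ge y\}$, and let $\Pi(x)=\sum_k\min(x,w_k)=\int_0^xN(y)\,dy$. When $\xi=\Pi(y)$ with $0<y\le\max_kw_k$, the rule selects the $N(y)$ units with $w_k\ge y$. The left side of (3.3) is therefore at most $\int_0^{w_j}N(y)^{-1}d\Pi(y)=w_j$.

For the second claim, take conditional expectations in $\mathbf 1\{j\in\mathcal R\}=\sum_k\mathbf 1\{j,k\in\mathcal R\}/(1\vee|\mathcal R|)$. The $k$-th term contributes at most $\min(w_j,w_k)$.

Finally, if either version of e-BH selects $k$ units, each has $w_j\ge\xi/k$, and hence $\pi_j\ge\xi$. ∎

## 4 Selective risk control with pivotal e-values

### 4.1 Construction of e-values

Call calibration point $i$ *pivotal at level $y$* if $|h_j(S_i)-y|\le L_i$. Thus the slack at its score is within its own risk of $y$. Let
$$
b_j(y)=\max\{L_i:\ i\le n,\ |h_j(S_i)-y|\le L_i\},\qquad\max\varnothing=0.
$$
Define the weight
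$$
\phi_j=\begin{cases}
1,& h_j(S_{n+j})\ge B,\\
1-b_j(B)/B,& 2b_j(0)\le h_j(S_{n+j})<B,\\
0,&\text{otherwise},
\end{cases}\tag{4.1}
$$
where $b_j(B)=0$ if $B=\infty$. The first case is SCoRE's requirement. The second is new: it asks only for slack equal to twice the largest risk that is pivotal at zero.

Let $\Lambda_j=\max\{\beta_j(t):t\in\mathbb R,\ A(t)\le\beta_j(t)\}$ be the largest feasible budget. Given a floor $\lambda\in(0,\infty)$, the *pivotal e-value* is
$$
E_j=\frac{(n+1)\phi_j}{D_j},\qquad D_j=\max\big\{\lambda,\ \min\big(\Lambda_j,\ B+A(\infty)\big)\big\}.\tag{4.2}
$$
For finite $B$ we always take $\lambda=B$. The *pivotal procedure* is rule (3.4) applied to (4.2).

The following is our main result. Its proof is in Appendix A.1.

**Theorem 4.1.** *Suppose $(S_i,L_i)_{i\le n+m}$ are exchangeable, and fix any $\gamma>0$.*

*(i) For every $B\in(0,\infty]$, we have $\mathbb E[\min\{L_{n+j}E_j,\ n+1\}]\le1$.*

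*(ii) If $B<\infty$, then $\mathbb E[L_{n+j}E_j]\le1$, so the pivotal procedure has $\mathrm{SDR}\le\alpha$.*

*(iii) If $B<\infty$ and the calibration scores are distinct, then $E_j\ge E_j^{\rm SC}$ for all $j$.*

Distinctness can always be arranged by breaking ties at random. Each $\pi_j$ is nondecreasing in the e-values. So, with the same $\gamma$ and $\xi$, the pivotal selection contains both the deterministic and the homogeneously boosted SCoRE selections. Its inclusion probabilities are also at least those of any rule certified by SCoRE's e-values.

**Example 4.2.** Let $B=1$, $n=999$, $m=100$ and $\alpha=\gamma=0.002$, with test scores $1,\dots,100$. Suppose 399 calibration points have score below 40 and zero risk. Suppose each interval $(k,k+1)$, $40\le k\le99$, holds ten calibration points of risk $0.01$. Then
$$
\beta_j(k)-A(k)=0.02k-0.1(k-40)_+\quad\text{for integers }j\le k\le100.
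$$
The slack never exceeds $0.82$, so every SCoRE e-value is zero. For $j\le49$, however, we have $h_j(S_{n+j})\ge0.08$, $b_j(0)\le0.01$, $b_j(1)=0$ and $\Lambda_j=1$. Thus $E_j=1000$, and the pivotal procedure selects these 49 units with probability at least $0.98$.

**Efficient computation.** After one sort, a constant number of passes through the scores gives $h_j$, $b_j(0)$, $b_j(B)$ and $\Lambda_j$. The total cost is $O((n+m)m+(n+m)\log(n+m))$, as for SCoRE.

### 4.2 Asymptotics and optimality

Now let $(S_i,L_i,Q_i)$ be i.i.d. with a continuous score distribution. Only the order of the scores enters (3.1) and (4.2), so we take $S\sim\mathrm{Unif}[0,1]$. Write $l(s)=\mathbb E[L\mid S=s]$ and $r(s)=\mathbb E[Q\mid S=s]$, and set
$$
\mu(t)=\int_0^tl(s)\,ds,\qquad G(t)=\alpha t-\mu(t),\qquad\Psi(t)=\int_0^tr(s)\,ds.
$$

**Assumption 4.3.** *There are $p\in(1,2]$, $V<\infty$ and $\delta>0$ with the following properties.*

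*(a) Some random variable $\bar L\ge0$ with $\mathbb E\bar L^p\le V$ satisfies $\mathbb P(L>x\mid S=s)\le\mathbb P(\bar L>x)$ for all $s$ and $x$.*

*(b) $G(t^*)=0$ for some $t^*\in[\delta,1-2\delta]$. On $I=[t^*-\delta,t^*+\delta]$, the functions $l$ and $r$ are $\delta^{-1}$-Lipschitz and $l\ge\alpha+\delta$. On $[t^*+\delta,1]$, we have $G\le-\delta^2$.*

Part (b) says that the selective risk $\mu(t)/t$ crosses $\alpha$ transversally at the last feasible threshold $t^*$. The oracle selection $\mathcal R^*=\{j:S_{n+j}\le t^*\}$ has power $\Psi(t^*)$. This is the benchmark in Theorem 5.8 of Bai and Jin (2026). Put
$$
\Delta=n^{1-p}+m^{-1}.
$$
The next theorem is proved in Appendix A.3.

**Theorem 4.4.** *Under Assumption 4.3, there are $c,C>0$ depending only on $(\alpha,\delta,p,V)$ such that the following hold for all $n$ and $m$.*

*(i) Let $\gamma=\alpha$. Suppose either $B\le cn$, or $B=\infty$ and $\lambda\le(1-\delta)\alpha t^*n$. Then the pivotal procedure satisfies*
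$$
\mathrm{Power}\ge\Psi(t^*)-C\Delta.
$$

*(ii) Suppose $B<\infty$ and $r(t^*)\ge\delta$. Every rule certified by SCoRE's e-values with $\gamma\le\alpha$ satisfies*
$$
\mathrm{Power}\le\Psi(t^*)-c\min(B/n,1)+C\Delta.
$$

The gap is of first order when $B$ is comparable to $\alpha t^*n$, the oracle's total risk budget on the calibration sample. In this regime the constants can be found exactly. For a sequence of procedures, define the upper recovery probability
$$
\bar q=\lim_{\varepsilon\downarrow0}\ \limsup_{n,m\to\infty}\ \mathbb P\big(|\mathcal R\,\triangle\,\mathcal R^*|\le\varepsilon m\big),
$$
and define $\underline q$ in the same way with $\liminf$. The next theorem is proved in Appendix A.4.

**Theorem 4.5.** *Fix a distribution that satisfies Assumption 4.3 and has bounded risk. Let $n,m\to\infty$, and let the declared bound satisfy $B/(\alpha t^*n)\to\theta\in(0,\infty)$.*

*(i) The pivotal procedure with $\gamma=\alpha$ has $\underline q\ge1/\max(1,\theta)$.*

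*(ii) Every rule certified by SCoRE's e-values, for any choice of $\gamma$, has $\bar q\le1/(1+\theta)$.*

*(iii) Consider any procedure with $\mathrm{SDR}\le\alpha$ under every exchangeable law with risks in $[0,B]$. If $m/n\to0$, then $\bar q\le1/\max(1,\theta)$. For any growth of $m$, if $\theta>1$ then $\bar q\le\theta^{-1}e^{1-1/\theta}<1$.*

At $\theta=1$, for example, the pivotal procedure recovers the oracle selection with probability tending to one. No version of SCoRE does so with limiting probability above one half.

## 5 Extension: unbounded risks

Part (i) of Theorem 4.1 needs no assumption on the size of the risks. Outside information is needed only for the part of the risk above $\lambda$, and $\lambda$ may be of order $n$.

**Theorem 5.1.** *Suppose the pairs are exchangeable and $\mathbb E L^p\le V$ for known $p>1$ and $V$. Compute (4.2) with $B=\infty$, and put $\eta=(n+1)V\lambda^{-p}$. Then rule (3.4) applied to $E_j/(1+\eta)$ has $\mathrm{SDR}\le\alpha$.*

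*If also Assumption 4.3 holds, $\gamma=\alpha$, and $\lambda=\kappa n$ with $0<\kappa\le(1-\delta)\alpha t^*$, then*
$$
\mathrm{Power}\ge\Psi(t^*)-C\Delta-2V\kappa^{-p}n^{1-p}.
$$

*Proof.* Since $E_j\le(n+1)/\lambda$,
$$
\big(L_{n+j}E_j-(n+1)\big)_+\le(n+1)(L_{n+j}/\lambda-1)_+\le(n+1)(L_{n+j}/\lambda)^p.
$$
Theorem 4.1(i) therefore gives $\mathbb E[L_{n+j}E_j]\le1+\eta$. Dividing the e-values by $1+\eta$ lowers each $\pi_j$ by at most $\eta$. Now apply Theorem 4.4(i). ∎

For comparison, consider running SCoRE on the truncated risk $L\wedge B$. This costs order $B/n$, on top of an allowance of order $B^{1-p}$ for the discarded tail. Balancing the two terms gives $n^{-(p-1)/p}$. With a second moment this is $n^{-1/2}$, against $n^{-1}$ in Theorem 5.1.

The dependence on $n$ in Theorem 5.1 cannot be improved. The proof is in Appendix A.5.

**Theorem 5.2.** *Let $p\in(1,2]$ and $V\ge2(12\alpha)^p$. Let $P_0$ be the law with $S\sim\mathrm{Unif}[0,1]$, $L=12\alpha S^2$ and $Q=1$. It satisfies Assumption 4.3 for small $\delta$, with $t^*=\Psi(t^*)=1/2$. Suppose*
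$$
z:=\tfrac V2(16\alpha)^{-p}(n+1)^{1-p}\le\tfrac12.
$$
*If a procedure has $\mathrm{SDR}\le\alpha$ under every i.i.d. law with $\mathbb EL^p\le V$, then under $P_0$,*
$$
\mathrm{Power}\le\Psi(t^*)-\frac z4+\frac{21}m.
$$

## 6 Discussion

The worst-case correction in SCoRE can be replaced by a local, observed one, without losing validity or any selection. The gain is largest when typical risks are far below their bound. If some risk of at least $B/2$ is pivotal at zero, as is typical for binary risks, the middle case of (4.1) is empty. For fixed $B$ we claim no improvement in the rate of convergence.

Several questions remain open. We do not claim that the pivotal e-values are admissible, and recertification (Bai and Ramdas, 2026) might enlarge them further. For $\theta>1$, the optimal recovery probability is determined here only when $m=o(n)$. We have also not shown that the term $1/m$ in Theorem 4.4 is necessary.

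## A Technical proofs

### A.1 Proof of Theorem 4.1

Fix $j$ and condition on the other test scores. Then $\beta=\beta_j$ is a fixed, positive, nondecreasing step function, and the pairs indexed by $\mathcal I=[n]\cup\{n+j\}$ remain exchangeable.

Let $\bar A$, $h$ and $\Lambda$ be the cumulative risk, the slack and the largest feasible budget computed from all of $\mathcal I$. A superscript $(i)$ denotes a quantity computed with the same $\beta$, with calibration set $\mathcal I\setminus\{i\}$ and with test score $S_i$.

The function $h$ is nonincreasing, and $\Lambda^{(i)}\ge\Lambda$. Deleting $i$ raises $\beta-\bar A$ by $L_i$ on $[S_i,\infty)$ and leaves it unchanged elsewhere. Hence
$$
h\le h^{(i)}\le h+L_i,\qquad h^{(i)}(S_i)=h(S_i)+L_i,\tag{A.1}
$$
$$
h^{(i)}(s)=\max\{h(s),h^{(i)}(S_i)\}\quad\text{for }s\le S_i.\tag{A.2}
$$
For any nonempty $J\subseteq\mathcal I$ and $y\ge0$, we also have
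$$
h(S_i)\ge y\ \text{ for all }i\in J\quad\Longrightarrow\quad\sum_{i\in J}L_i\le\Lambda-y.\tag{A.3}
$$
Indeed, some $t\ge\max_{i\in J}S_i$ satisfies $\bar A(t)\le\beta(t)-y$, and this $t$ has $\beta(t)\le\Lambda$.

**Lemma A.1.** *Let $\mathcal A=\{i\in\mathcal I:\phi^{(i)}>0\}$. Either $|\mathcal A|\le1$, or $\sum_{i\in\mathcal I}L_i\phi^{(i)}\le\Lambda$.*

*Proof.* Suppose $|\mathcal A|\ge2$. If $h(S_i)\ge0$ for all $i\in\mathcal A$, apply (A.3) with $y=0$.

Otherwise, among the $i\in\mathcal A$ with $h(S_i)<0$, let $k$ have the largest risk, and put $M=L_k$. By (A.1), $h^{(k)}(S_k)<M\le B$. So $k$ falls in the middle case of (4.1), which gives
$$
0\le2b^{(k)}(0)\le h^{(k)}(S_k)<M,\qquad -M\le h(S_k)<0.\tag{A.4}
$$
We claim that $h(S_i)\ge M\phi^{(k)}$ for every $i\in\mathcal A\setminus\{k\}$. There are three cases.

*Case 1: $i$ falls in the first case of (4.1).* Then $B<\infty$ and $h(S_i)\ge B-L_i\ge0$, so $S_i<S_k$. If $h(S_i)\ge B$, the claim is immediate. If not, (A.2) and (A.4) give $h^{(k)}(S_i)\in[B-L_i,B)$. Hence $b^{(k)}(B)\ge L_i$, and
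$$
M\phi^{(k)}\le B-b^{(k)}(B)\le B-L_i\le h(S_i).
$$

*Case 2: $i$ falls in the middle case and $L_i\le M$.* By (A.1) and (A.4), $|h^{(i)}(S_k)|\le M$. So $b^{(i)}(0)\ge M$, and
$$
h(S_i)=h^{(i)}(S_i)-L_i\ge2M-M=M.
$$

*Case 3: $i$ falls in the middle case and $L_i>M$.* The choice of $k$ forces $h(S_i)\ge0$, so $S_i<S_k$. If $h(S_i)<M$, then (A.2) and (A.4) give $h^{(k)}(S_i)\in[0,M)$. Then $b^{(k)}(0)\ge L_i>M$, contradicting (A.4). So $h(S_i)\ge M$.

This proves the claim. Applying (A.3) to $\mathcal A\setminus\{k\}$ gives
$$
\sum_iL_i\phi^{(i)}\le(\Lambda-M\phi^{(k)})+M\phi^{(k)}=\Lambda.\qquad∎
$$

**Proof of (i).** The e-value is symmetric in the calibration pairs. By exchangeability,
$$
\mathbb E[\min\{L_{n+j}E_j,n+1\}]=\mathbb E\sum_{i\in\mathcal I}\min\{L_i\phi^{(i)}/D^{(i)},\,1\}.
$$
If $|\mathcal A|\le1$, the sum is at most one. Otherwise, put $Z=\sum_iL_i\phi^{(i)}$. For every $i$, Lemma A.1 gives $Z\le\Lambda^{(i)}$, and trivially $Z\le B+\sum_{k\in\mathcal I\setminus\{i\}}L_k$. So $Z\le D^{(i)}$ for every $i$, and the sum is again at most one.

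**Proof of (ii).** Here $D_j\ge B$, so $L_{n+j}E_j\le n+1$. Apply (i) and Proposition 3.1.

**Proof of (iii).** By (3.2), we may assume $h_j(S_{n+j})\ge B$. Then $\phi_j=1$ and $\Lambda_j\ge B$, so $D_j=\min(\Lambda_j,B+A(\infty))$. Let $t_0=t_j(0)$ and $g=\beta_j(t_0)-A(t_0)\ge0$. Note that $t_0\ge S_{n+j}$ and $\beta_j(t_0)=\Lambda_j$.

If $g\le B$, then $t_j(g)=t_0$. Taking $\ell=g$ in (3.1) gives $E_j^{\rm SC}\le(n+1)/\Lambda_j\le E_j$.

If $g>B$, then $t_0$ is the largest score. Otherwise the next score would also be feasible, because distinct calibration scores make every jump of $A$ at most $B$. Taking $\ell=B$ gives $E_j^{\rm SC}\le(n+1)/(B+A(\infty))\le E_j$. ∎

### A.2 Auxiliary lemmas

Throughout this subsection, Assumption 4.3 holds and $\gamma=\alpha$. Constants $c,C$, including those in $O(\cdot)$, depend only on $(\alpha,\delta,p,V)$. Put $y_0=\delta^2/4$ and $\epsilon=1/n+1/m\le\Delta$. By enlarging $C$, we may assume that $n$ and $m$ exceed a constant, and in particular that $\epsilon\le y_0$.

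On $[0,1]$, define
$$
\hat G(t)=\frac\alpha m\sum_{k\le m}\mathbf 1\{S_{n+k}\le t\}-\frac{A(t)}{n+1},\qquad H(s)=\max_{t\ge s}\hat G(t),
$$
$$
T(y)=\sup\{t:\hat G(t)\ge y\},\qquad\zeta=\|\hat G-G\|_\infty,
$$
with $\sup\varnothing=0$. Then $h_j(S_{n+j})=(n+1)H(S_{n+j})$.

A superscript $\circ$ means that calibration point $n$ and test point $m$ are deleted, with the normalizations unchanged. With $d=\alpha/m+L_n/(n+1)$,
$$
\|H-H^\circ\|_\infty\le d,\qquad\|h_m/(n+1)-H^\circ\|_\infty\le d.\tag{A.5}
$$
We use the DKW inequality (Massart, 1990): the empirical distribution function of $k$ i.i.d. observations satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2kx^2}$. In particular, $\mathbb E\|\hat F-F\|_\infty^2\le1/k$.

**Lemma A.2.** *We have $\mathbb E[1\wedge\zeta^2]\le C\Delta$, and $|T(y)-t^*|\le(|y|+\zeta)/\delta^2$ for every $y$. On $\{\zeta\le y_0\}$,*
$$
\hat G(t^*-\delta)\ge3y_0,\qquad\hat G\le-3y_0\ \text{ on }[t^*+\delta,1].\tag{A.6}
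$$
*The same statements hold with the superscript $\circ$.*

*Proof.* The bias of $\hat G$ is $O(\epsilon)$, and DKW handles the test part. For the calibration part, symmetrize with random signs and condition on the data. Doob's $L^2$ inequality in score order, followed by Jensen's inequality, gives
$$
\mathbb E\|A-n\mu\|_\infty^p\le2^p\,\mathbb E\Big(4\sum_iL_i^2\Big)^{p/2}\le4^pnV.
$$
Since $1\wedge x^2\le x^p$, the first claim follows.

For $0\le u\le\delta$, Assumption 4.3(b) gives $G(t^*-u)\ge\delta u$, and $G\le-\delta u$ on $[t^*+u,1]$. Taking $u=\delta$ proves (A.6). If $|y|+\zeta<\delta^2$, letting $u\downarrow(|y|+\zeta)/\delta$ proves the bound on $T(y)$. Otherwise that bound is trivial. The proof with $\circ$ is identical. ∎

The next lemma shows that the slack spends little time near any given level. We write $\mathrm{Leb}$ for Lebesgue measure on $[0,1]$.

**Lemma A.3.** *There is a constant $C_0$ such that, for each $|y|\le y_0$,*
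$$
W_y:=\sup_{x\ge0}\big[\mathrm{Leb}\{s:|H^\circ(s)-y|\le x\}-C_0x\big]\quad\text{satisfies}\quad\mathbb EW_y\le C\Delta.
$$

*Proof.* Choose $M_0$ with $VM_0^{1-p}\le\delta/2$. Then $\mathbb E[L\wedge M_0\mid S=s]\ge\alpha+\delta/2$ on $I$. Choose $\omega\in(0,1/4)$ with
$$
(1+\omega)(1+2\omega)\alpha-(1-2\omega)(\alpha+\delta/2)\le-\delta/4.\tag{A.7}
$$
All counts below refer to the reduced sample. Let $\mathcal E$ be the event that $\zeta^\circ\le y_0$ and that, for every $t\in I$:

- at least $(1-\omega)(n+1)(1-t)$ calibration scores exceed $t$;
- at most $(1+\omega)m(1-t)$ test scores exceed $t$.

Since $1-t\ge\delta$ on $I$, Lemma A.2 and DKW give $\mathbb P(\mathcal E^c)\le C\Delta$.

Write $F(x)=\mathrm{Leb}\{|H^\circ-y|\le x\}$. Fix $x\in[\epsilon,y_0]$, and let
$$
\tau=\inf\{t\ge t^*-\delta:\hat G^\circ(t)\le y+x\}\wedge(t^*+\delta).
$$
On $\mathcal E$, (A.6) shows that $\hat G^\circ(\tau)\le y+x$ and that $H^\circ(s)>y+x$ for $s<\tau$. So if $F(x)>u$ on $\mathcal E$, there is $v>u$ with
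$$
\tau+v\in I\quad\text{and}\quad\hat G^\circ(\tau+v)-\hat G^\circ(\tau)\ge-2x.\tag{A.8}
$$

Reveal the points in increasing order of score. Then $\tau$ is a stopping time. Given the history up to $\tau$, the remaining points are independent, each with the law of $(S,L)$ given $S>\tau$. Put
$$
U(v)=\frac\alpha m\#\{k:\tau<S_{n+k}\le\tau+v\},\qquad
Y(v)=\frac1{n+1}\sum_i(L_i\wedge M_0)\mathbf 1\{\tau<S_i\le\tau+v\}.
$$
Whether the two count conditions hold at $\tau$ is determined by the history. When they hold, the conditional mean of $U(v)$ is at most $(1+\omega)\alpha v$. That of $Y(v)$ is at least $(1-\omega)(\alpha+\delta/2)v$, provided $\tau+v\in I$.

Take $u>8x/\delta$ and $v_k=u(1+\omega)^k$ for $k\ge0$. By Chernoff's bounds, the inequalities
$$
U(v_{k+1})\le(1+2\omega)\alpha v_{k+1},\qquad Y(v_k)\ge(1-2\omega)(\alpha+\delta/2)v_k
$$
hold for all $k$ with $\tau+v_k\in I$, except with conditional probability at most $\sum_k2e^{-cv_k/\epsilon}\le Ce^{-cu/\epsilon}$. The last step uses $u\ge\epsilon$.

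When these inequalities hold and $v\in[v_k,v_{k+1}]$, (A.7) bounds the increment in (A.8) by
$$
U(v_{k+1})-Y(v_k)\le-\delta u/4<-2x.
$$
So (A.8) fails, and $\mathbb P(\mathcal E,\ F(x)>u)\le Ce^{-cu/\epsilon}$. Integrating over $u>8x/\delta$ gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,(F(x)-8x/\delta)_+\big]\le C\epsilon e^{-cx/\epsilon}.
$$

Let $Z$ be the sum of $(F(x_k)-8x_k/\delta)_+$ over $x_k=2^k\epsilon\le y_0$, $k\ge0$. Then $\mathbb E[\mathbf 1_{\mathcal E}Z]\le C\epsilon$. For $x\le y_0/2$, monotonicity gives $F(x)\le Z+8(2x+\epsilon)/\delta$. For larger $x$, we have $F(x)\le2x/y_0$. With $C_0=\max(16/\delta,2/y_0)$, it follows that $0\le W_y\le\min(1,Z+8\epsilon/\delta)$. Taking expectations on $\mathcal E$ and $\mathcal E^c$ finishes the proof. ∎

**Lemma A.4.** *For $|y|\le y_0$,*
$$
\mathbb E\big[L_n\mathbf 1\{|H^\circ(S_n)-y|\le2d\}\big]\le C\Delta,\qquad
\mathbb P\big(|H^\circ(S_{n+m})-y|\le d\big)\le C\Delta.
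$$

*Proof.* The two deleted points are independent of $H^\circ$ and of each other. Given $H^\circ$ and $S_n$, the first integrand is nondecreasing in $L_n$. By Assumption 4.3(a), we may replace $L_n$ by an independent copy of $\bar L$. Integrating over $S_n$ bounds the first expectation by
$$
\mathbb E\Big[\bar L\min\Big\{1,\ W_y+\frac{2C_0\alpha}m+\frac{2C_0\bar L}n\Big\}\Big]
\le C\Delta+\mathbb E\Big[\bar L\Big(\frac{2C_0\bar L}n\Big)^{p-1}\Big]\le C\Delta.
$$
Here we used Lemma A.3 and $1\wedge x\le x^{p-1}$. The second probability is at most $\mathbb E[W_y+C_0d]\le C\Delta$. ∎

**Lemma A.5.** *Let $\mathcal R(y)=\{j:H(S_{n+j})\ge y\}$ and $\nu=r(t^*)/(l(t^*)-\alpha)$. For $0\le y\le y_0$,*
$$
\mathrm{Power}(\mathcal R(y))=\Psi(t^*)-\nu y+O(y^2+\Delta).
$$

*Proof.* Consider
$$
\Gamma=\frac\alpha m|\mathcal R(y)|-\frac1{n+1}\sum_{i\le n}L_i\mathbf 1\{H(S_i)\ge y\}.
$$
If $\{s:H(s)\ge y\}$ is empty, then $\Gamma=0$. Otherwise, almost surely, $\Gamma=\hat G(T(y)-)\ge y$. In either case $0\le\Gamma\le\alpha$.

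On $\{\zeta\le y_0\}$, (A.6) shows that $T(y)$ is the score of a calibration point at which $\hat G$ falls below $y$ for the last time. On this event, therefore,
$$
0\le\Gamma-y\le\frac1{n+1}\sum_{i\le n}L_i\mathbf 1\Big\{|H(S_i)-y|\le\frac{L_i}{n+1}\Big\}.
$$
By symmetry, (A.5) and Lemma A.4, the right side has mean $O(\Delta)$. Also $\mathbb P(\zeta>y_0)=O(\Delta)$. Hence $\mathbb E\Gamma=y+O(\Delta)$.

By symmetry again,
$$
\mathbb E\Gamma=\alpha\,\mathbb P(H(S_{n+m})\ge y)-\frac n{n+1}\mathbb E[L_n\mathbf 1\{H(S_n)\ge y\}],
$$
$$
\mathrm{Power}(\mathcal R(y))=\mathbb E[Q_{n+m}\mathbf 1\{H(S_{n+m})\ge y\}].
$$
By (A.5) and Lemma A.4, replacing $H$ by $H^\circ$ changes each term by $O(\Delta)$. Integrating out the two deleted points then gives
$$
\mathbb E\,G(T^\circ(y))=y+O(\Delta),\qquad\mathrm{Power}(\mathcal R(y))=\mathbb E\,\Psi(T^\circ(y))+O(\Delta).
$$
The derivative of $\Psi+\nu G$ vanishes at $t^*$, is Lipschitz on $I$ and is bounded on $[0,1]$. So $\Psi(t)=\Psi(t^*)-\nu G(t)+O((t-t^*)^2)$. Finally, Lemma A.2 gives $\mathbb E(T^\circ(y)-t^*)^2=O(y^2+\Delta)$. ∎

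### A.3 Proof of Theorem 4.4

**Proof of (i).** Take $c\le\min\{y_0,(1-\delta)\alpha\delta\}$. Then $\lambda\le(1-\delta)\alpha t^*n$ in both cases of the statement. Write $\mathcal R_0=\mathcal R(0)$. The weights $\phi_j$ vanish outside $\mathcal R_0$. We first bound the total missing weight $N=|\mathcal R_0|-\sum_j\phi_j$.

The functions $h_m$ and $b_m$ do not involve $S_{n+m}$. By symmetry and (4.1),
$$
\frac{\mathbb EN}m\le\mathbb E\Big[\mathrm{Leb}\{0\le h_m<2b_m(0)\}+\frac{b_m(B)}B\,\mathrm{Leb}\{0\le h_m<B\}\Big].
$$
By (A.5), $\mathrm{Leb}\{0\le h_m<x\}\le W_0+C_0d+C_0x/(n+1)$ simultaneously for all $x\ge0$. Since $b_m(B)\le B$, this gives
$$
\frac{\mathbb EN}m\le C\Delta+\frac{C_0\,\mathbb E[2b_m(0)+b_m(B)]}{n+1}.
$$
For fixed $0\le x\le y_0n$, bound the maximum defining $b_m(x)$ by a sum. Then (A.5) and Lemma A.4 give
$$
\mathbb E\,b_m(x)\le n\,\mathbb E\Big[L_n\mathbf 1\Big\{\Big|H^\circ(S_n)-\frac x{n+1}\Big|\le2d\Big\}\Big]\le Cn\Delta.
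$$
Apply this with $x=0$, and with $x=B$ if $B$ is finite. We obtain $\mathbb EN\le Cm\Delta$.

Next we bound the denominators. For $j\in\mathcal R_0$, the maximum defining $\Lambda_j$ is attained at some feasible $t\ge S_{n+j}$. Every test unit with score at most $t$ then belongs to $\mathcal R_0$. Therefore
$$
D_j\le\max\{\lambda,\ \alpha(n+1)|\mathcal R_0|/m\}\quad\text{for }j\in\mathcal R_0.\tag{A.9}
$$
By Lemma A.2, $T(0)>(1-\delta/2)t^*$ except with probability $C\Delta$. With DKW, it follows that $|\mathcal R_0|\ge(1-\delta)t^*m$ except with probability $C\Delta$.

On that event, (A.9) gives $\alpha E_j/m\ge\phi_j/|\mathcal R_0|$. Since $\min(\phi_j,\phi_k)\ge\phi_j\phi_k$, we get $\pi_j\ge\phi_j(|\mathcal R_0|-N)/|\mathcal R_0|$. Hence
$$
\sum_{j\in\mathcal R_0}(1-\pi_j)\le|\mathcal R_0|-\frac{(|\mathcal R_0|-N)^2}{|\mathcal R_0|}\le2N.
$$
Rewards lie in $[0,1]$, so the power is at least $\mathrm{Power}(\mathcal R_0)-C\Delta$. Lemma A.5 with $y=0$ finishes the proof.

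**Proof of (ii).** The slack is nondecreasing in $\gamma$. By (3.2) and (3.3), the selection is almost surely contained in $\mathcal R(B/(n+1))$. We have $\nu\ge\delta V^{-1/p}$. So there is a constant $y_1\in(0,y_0]$ such that the $O(y^2)$ term in Lemma A.5 is at most $\nu y/2$ for $y\le y_1$. Apply that lemma with $y=\min\{B/(n+1),y_1\}$. ∎

### A.4 Proof of Theorem 4.5

Let $L\le L_{\max}$ under the fixed distribution. For $0<\varepsilon<t^*/2$, let $\Omega_\varepsilon=\{|\mathcal R\triangle\mathcal R^*|\le\varepsilon m\}$. On $\Omega_\varepsilon$,
$$
\frac{|\mathcal R\cap\mathcal R^*|}{1\vee|\mathcal R|}\ge\frac{|\mathcal R^*|-\varepsilon m}{|\mathcal R^*|+\varepsilon m}=\frac{t^*-\varepsilon}{t^*+\varepsilon}+o_P(1).\tag{A.10}
$$

**Proof of (i).** Let $\mathcal R_1=\mathcal R(2L_{\max}/(n+1))$. By Lemma A.2, both $\mathcal R_0$ and $\mathcal R_1$ differ from $\mathcal R^*$ in $o_P(m)$ units. For $j\in\mathcal R_1$, we have $\phi_j\ge1-L_{\max}/B$. So (A.9), which holds for any $\lambda$, gives
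$$
\min_{j\in\mathcal R_1}\pi_j\ge\frac{(1-L_{\max}/B)\,\alpha(n+1)|\mathcal R_1|/m}{\max\{B,\ \alpha(n+1)|\mathcal R_0|/m\}}\ \xrightarrow{P}\ \frac1{\max(\theta,1)}.
$$
With at least this conditional probability, $\mathcal R_1\subseteq\mathcal R\subseteq\mathcal R_0$.

**Proof of (ii).** If all e-values vanish, nothing is selected. Otherwise, let $k$ have the largest score $\hat t$ among units with $E_k^{\rm SC}>0$. For any $j$ with $E_j^{\rm SC}>0$, the budgets $\beta_j$ and $\beta_k$ agree on $[\hat t,\infty)$. Hence $t_j(B)\ge t_k(B)\ge\hat t$, and
$$
E_j^{\rm SC}\le\frac{n+1}{B+A(\hat t)}\quad\text{for all }j.
$$
With probability tending to one, more than $\varepsilon m$ test scores lie in $(t^*-2\varepsilon,t^*]$. In that case $\Omega_\varepsilon$ requires $\hat t>t^*-2\varepsilon$. When this inequality holds, summing (3.3) over $\mathcal R^*$ gives
$$
\mathbb E\Big[\frac{|\mathcal R\cap\mathcal R^*|}{1\vee|\mathcal R|}\,\Big|\,\text{data}\Big]
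\le\frac{\alpha|\mathcal R^*|}m\cdot\frac{n+1}{B+A(t^*-2\varepsilon)}
\ \xrightarrow{P}\ \frac{\alpha t^*}{\theta\alpha t^*+\mu(t^*-2\varepsilon)}.
$$
Combine this with (A.10), let $\varepsilon\downarrow0$, and use $\mu(t^*)=\alpha t^*$.

**Proof of (iii).** Draw $n+m$ points from the fixed distribution, and let $N^*$ of them have score at most $t^*$. Choose one of these uniformly, if there is one, and replace its risk by $B$. The resulting law is exchangeable. If the chosen point is a test point, the procedure's input is unchanged. Validity therefore implies
$$
\alpha\ge\mathbb E\Big[\frac B{1\vee N^*}\cdot\frac{|\mathcal R\cap\mathcal R^*|}{1\vee|\mathcal R|}\Big],
$$
where the expectation is under the original law. If $m/n\to0$, then $B/(1\vee N^*)\to\alpha\theta$ in probability. By (A.10), $\theta\bar q\le1$.

For the last claim, fix $u>0$. Independently for each point with score at most $t^*$, replace its risk by $B$ with probability $u/(t^*n)$. This gives an i.i.d. law.

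Condition on the original data. The probability that no calibration risk is replaced tends to $e^{-u}$. Independently of that event, each $j\in\mathcal R^*$ has expected new risk $L_{n+j}+u\alpha\theta+o(1)$, uniformly in $j$. On $\Omega_\varepsilon$,
$$
\sum_{j\in\mathcal R\cap\mathcal R^*}L_{n+j}\ge m\big(\alpha t^*-\varepsilon L_{\max}-o_P(1)\big),\qquad |\mathcal R|\le m(t^*+\varepsilon+o_P(1)).
$$
Validity, (A.10) and $\varepsilon\downarrow0$ now give $\alpha\ge\bar q\,e^{-u}\alpha(1+u\theta)$. Take $u=1-1/\theta$. ∎

### A.5 Proof of Theorem 5.2

If the power under $P_0$ is at most $1/4$, there is nothing to prove. Otherwise $P_0(\mathcal R\ne\varnothing)\ge1/4$. Let $\mathrm{SDR}_0\le\alpha$ denote the SDR under $P_0$.

*Step 1: part of the level must go unused.* Put $M=16\alpha(n+1)$ and $\varepsilon=z/(n+1)=V/(2M^p)$. Replace each risk by $M$ independently with probability $\varepsilon$. The new law satisfies $\mathbb EL^p\le V$. Restricting to the event that no calibration risk is replaced gives
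$$
\alpha\ge(1-\varepsilon)^n\Big[(1-\varepsilon)\,\mathrm{SDR}_0+\frac{\varepsilon M}4\Big]
\ge(1-z)\,\mathrm{SDR}_0+2\alpha z\ge\mathrm{SDR}_0+\alpha z.
$$
Thus $\mathrm{SDR}_0\le\alpha(1-z)$.

*Step 2: unused level costs power.* Let $\hat F$ be the empirical distribution function of the test scores, and let $D=\sup_{s\in[0,1]}|\hat F(s)-s|$. Define
$$
Z(u)=\frac6u\int_0^us(\hat F(s)-s)\,ds,\qquad Z(0)=0.
$$
The function $Z$ is $9D$-Lipschitz, and $\mathbb EZ(1/2)=0$. For any set $\mathcal R$ of size $um$,
$$
\sum_{j\in\mathcal R}S_{n+j}^2\ge mu^3-\sum_{j\le m}(u^2-S_{n+j}^2)_+=\frac{mu}3\big(u^2-Z(u)\big).
$$
So the average risk in $\mathcal R$ is at least $4\alpha(u^2-Z(u))$. Including the case $u=0$, it follows that
$$
u-\frac{\sum_{j\in\mathcal R}L_{n+j}}{4\alpha(1\vee|\mathcal R|)}
\le\frac14-\Big(u-\frac12\Big)^2+Z\Big(\frac12\Big)+9D\Big|u-\frac12\Big|
\le\frac14+Z\Big(\frac12\Big)+\frac{81}4D^2.
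$$
Take expectations, and use $\mathbb ED^2\le1/m$ and Step 1:
$$
\mathrm{Power}\le\frac14+\frac{\mathrm{SDR}_0}{4\alpha}+\frac{21}m\le\frac12-\frac z4+\frac{21}m.\qquad∎
$$
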